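# Equilibrium Prop Backpropagates Through $L$ Layers in $2L$ Steps in a Hopfield Network with Period Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Propagation (EP) trains a recurrent network by nudging its outputs and letting its own dynamics spread the error. Ernoult et al. (2019) proved that the updates of discrete-time EP equal the gradients of Backpropagation Through Time (BPTT) at a steady state. At a stable steady state, however, errors only diffuse: they need $\Omega(L^2/\log L)$ steps to cross $L$ layers with inverse-polynomial amplitude. We determine for which periods the steady state can be replaced by a cycle, and what is gained. The equality holds on two-cycles, and there the depth barrier disappears. For any depth-$L$ tanh feedforward network with bounded preactivations and non-exploding Jacobians, we construct a tanh Hopfield network on which the unmodified EP algorithm returns the backpropagation gradient, to any inverse-polynomial accuracy, with $2L$ steps per phase. Its weights are symmetric and polynomially bounded, it is larger by a logarithmic factor, and the number of steps is optimal up to a factor two. We then show that period two is the limit. At period $p\ge3$, nudging the outputs may reveal nothing about the gradient. Even with control of every neuron, $K$ steps of BPTT cost exactly $(p-1)K$ forward steps in the worst case.

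## 1 Introduction

Equilibrium Propagation (Scellier and Bengio, 2017) is attractive for physical hardware because one network with symmetric couplings performs both inference and credit assignment. Ernoult et al. (2019) formulated it for discrete-time dynamics that derive from a *primitive function*. They proved that at a steady state its updates follow BPTT step by step, and called this the property of gradient-descending updates (GDU). They also reported that discrete time saves a factor of three to five in iterations, and that deeper networks need much longer to settle.

The slow spread of errors has since been addressed in several ways. Weak feedback (Xie and Seung, 2003) makes the signals exponentially small in the depth. Relaxation times linear in the depth have been obtained with primal–dual dynamics (Seely and Gould, 2026) and with momentum (arXiv:2612.49276). They have also been obtained with saddle dynamics on doubled neurons (Høier et al., 2023, 2024; Scurria et al., 2026), which Scurria (2026) shows to be exact after $2L$ steps. These three remedies all change the dynamics, which then no longer derive from a primitive function.

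A second line of work drops the steady state. It rests on the principle that a nudge follows the adjoint equation when the Jacobians are symmetric and the trajectory can be retraced (López-Pastor and Marquardt, 2023; Pourcel and Ernoult, 2025; Dauphin and Pourcel, 2026). Berneman and Hexner (2025) treat periodic states of linear systems. For nonlinear overdamped flows, Bösch et al. (2026) find that their construction survives only at steady states.

Discrete time offers one more possibility, because a two-cycle is its own time reversal. Our contributions are as follows:

- We prove the GDU property on two-cycles (Theorem 1).
- As our main result, we construct Hopfield networks on which EP backpropagates through $L$ layers in $2L$ steps (Theorem 2). The dynamics, the nudge and the learning rule are those of Ernoult et al. A steady state would need nearly $L^2$ steps (Proposition 3).
- We prove that the GDU property fails at every period $p\ge3$, and we find the exact worst-case delay incurred by any forward-time replacement (Theorem 4).

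## 2 Background

Norms are Euclidean for vectors and parameter gradients, and are operator norms for matrices.

### 2.1 RNNs With Static Input

The state evolves according to
$$s_{t+1}=F(s_t,\theta),\qquad F=\frac{\partial\Phi}{\partial s}.$$
The primitive function $\Phi$ and the cost $\ell(s)$ are $C^2$. We omit the static input and the target from the notation. A *$p$-cycle* is a sequence $(\bar s_t)_{t\in\mathbb Z}$ with $\bar s_{t+1}=F(\bar s_t,\theta)$ and $\bar s_{t+p}=\bar s_t$.

In the *energy-based setting* of Ernoult et al., with discretization parameter $\epsilon=1$,
$$\Phi(s)=\sigma(s)^\top W\sigma(s)+h^\top\sigma(s). \tag{1}$$
Here $W$ is symmetric, and $h$ collects the biases and the input. The dynamics are gradient descent with unit step on the Hopfield energy $\frac12\|s\|^2-\Phi(s)$. We take $\sigma=\tanh$.

### 2.2 Backpropagation Through Time (BPTT)

Write $s_{t+1}=F(s_t,\theta_{t+1})$, with every $\theta_t$ equal to $\theta$. For a loss $\mathcal L$ of the trajectory $s_0,\dots,s_T$, BPTT computes
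$$\nabla_s^{\rm BPTT}(t)=\frac{\partial\mathcal L}{\partial s_{T-t}},\qquad \nabla_\theta^{\rm BPTT}(t)=\frac{\partial\mathcal L}{\partial\theta_{T-t}}=\frac{\partial F}{\partial\theta}(s_{T-t-1})^\top\,\nabla_s^{\rm BPTT}(t). \tag{2}$$

## 3 Equilibrium Propagation (EP) – Period-Two Formulation

### 3.1 Algorithm

The first phase runs the free dynamics for $T$ steps. The second phase runs
$$s_0^\beta=s_T,\qquad s_{t+1}^\beta=F(s_t^\beta,\theta)-\beta\,\frac{\partial\ell}{\partial s}(s_t^\beta) \tag{3}$$
for $K$ steps. The resulting update is
$$\widehat\Delta_\theta(\beta,K)=\frac1\beta\Big(\frac{\partial\Phi}{\partial\theta}(s_K^\beta)-\frac{\partial\Phi}{\partial\theta}(s_0^\beta)\Big). \tag{4}$$
This is Algorithm 1 of Ernoult et al. To follow it step by step on a two-cycle, we set $s_{-1}^\beta=s_{T-1}$ and compare states one period apart:
$$\Delta_s^{\rm EP}(\beta,t)=\frac{s_{t+1}^\beta-s_{t-1}^\beta}{\beta},\qquad \Delta_\theta^{\rm EP}(\beta,t)=\frac1\beta\Big(\frac{\partial\Phi}{\partial\theta}(s_{t+1}^\beta)-\frac{\partial\Phi}{\partial\theta}(s_{t-1}^\beta)\Big).$$

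### 3.2 Updates of EP Match Gradients of BPTT on a Two-Cycle

**Theorem 1 (GDU at period two).** *Let $1\le K\le T$. Suppose that $s_{T-t}=\bar s_{-t}$ for $0\le t\le K$, where $\bar s$ is a two-cycle, and let $\mathcal L=\ell(s_T)+\ell(s_{T-1})$. Then for $0\le t<K$, as $\beta\to0$,*
$$\Delta_s^{\rm EP}(\beta,t)\to-\nabla_s^{\rm BPTT}(t),\qquad \Delta_\theta^{\rm EP}(\beta,t)\to-\nabla_\theta^{\rm BPTT}(t).$$
*If the nudge is applied only at even $t$, the same holds for $\mathcal L=\ell(s_T)$.*

The proof is in Appendix A. A static counterpart is the observation of Litman (2026) that two-cycles of gradient descent are critical points of a function of two consecutive iterates.

## 4 Constructions and Lower Bounds

We first show on a toy model why period two is useful (Section 4.1). We then obtain the same effect in a Hopfield network (Section 4.2), compare it with a steady state (Section 4.3), and turn to longer periods (Section 4.4).

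### 4.1 A Toy Model

Let $u\mapsto G(u,\theta)$ be any smooth RNN, with no symmetry. Take smooth functions $\psi,\chi$ with $\psi(a)=-|a|$ near $\pm1$, $\chi=1$ near $1$, and $\chi=0$ near $-1$. The primitive function
$$\Phi(a,u,v)=\psi(a)+\chi(a)\,v^\top G(u,\theta)+(1-\chi(a))\,v^\top u$$
gives
$$(1,u,v)\ \mapsto\ \big(-1,\ \partial_uG^\top v,\ G(u)\big)\ \mapsto\ \big(1,\ G(u),\ \partial_uG^\top v\big).$$
Started from $v=0$, this network runs $G$ at half speed, and a steady state of $G$ becomes a two-cycle to which Theorem 1 applies. Each step has a symmetric Jacobian, but the product of two steps need not.

The toy model uses a gate that switches whole interactions on and off. Equation (1) offers only fixed pairwise synapses and one monotone activation. We now show that these are enough.

### 4.2 Energy-Based Setting

**The network to be trained.** Take $n$ units arranged in layers $1,\dots,L$, with $n\ge L\ge2$. The weight $A_{il}$ may be nonzero only if unit $i$ lies in the layer just after that of unit $l$. The input is absorbed into the bias $b$, and $\theta$ consists of $b$ and the allowed entries of $A$. Put
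$$u_0=0,\qquad z_k=Au_k+b,\qquad u_{k+1}=\tanh z_k,\qquad D_k=\operatorname{diag}(\tanh' z_k).$$
For $k\ge L$, the vector $u_k=u_*$ is the usual forward pass. The loss is $\mathcal L_0=\frac12\|Pu_*-y\|^2$, where $P$ projects on layer $L$ and $Py=y$.

We call $(A,b,y)$ *$(R,M)$-regular* if $\|z_k\|_\infty\le R$ for all $k$, and $M$ bounds $\|A\|$, $\|y\|$ and the norms of
$$(D_kA)\cdots(D_jA),\qquad (D_kA^\top)\cdots(D_jA^\top)\qquad(0\le j\le k). \tag{5}$$
For example, $M=1$ works if $\|A\|,\|y\|\le1$ and $|b_i|+\sum_l|A_{il}|\le R$ for all $i$.

**The Hopfield network.** Replace unit $i$ by a pacemaker neuron $a_i$ and $2d$ neurons $s_{ij\tau}$, with $1\le j\le d$ and $\tau=\pm1$. Given constants $c_1,\dots,c_d$ and $\eta>0$, define two linear readouts of the activations:
$$U_i(s)=\frac1{2\eta}\sum_{j,\tau}c_j\,\sigma(s_{ij\tau}),\qquad V_i(s)=-\frac1{2\eta}\sum_{j,\tau}\tau j\,\sigma(s_{ij\tau}).$$
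With $B=\frac12\log(4/\eta^3)$, set
$$\Phi=2\eta\,V^\top(AU+b)+\sum_{i,j,\tau}\big(\tau B+\eta^{-2}\sigma(a_i)\big)\sigma(s_{ij\tau})+\eta^{-3}\sum_i\sigma(a_i),\qquad \ell=\tfrac12\|PU-y\|^2. \tag{6}$$
This has the form (1), with synapses only inside a unit or between consecutive layers. Each $A_{il}$ is shared, with fixed coefficients, by $4d^2$ synapses. Its update (4) is therefore a fixed combination of contrastive Hebbian terms, as for a convolutional filter.

**Theorem 2 (Backpropagation in $2L$ steps).** *For every $R\ge1$ there is a constant $C$ with the following property. Let $n\ge L\ge2$, $M\ge1$, $0<\delta<1$ and $\Lambda=4nM/\delta$. One can choose $d\le C\log\Lambda$, real numbers $c_j$, and $\eta,\beta_0\in(0,1)$, with*
$$|c_j|,\ 1/\eta,\ 1/\beta_0\le\Lambda^C,$$
*so that the network (6) satisfies the following for every $(R,M)$-regular $(A,b,y)$.*

1. *From $s_0=0$ it converges to an attracting cycle of period exactly two, and $\|U(s_{2L})-u_*\|\le\delta$.*
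2. *From $s_0=0$, EP with $T=K=2L$ and $\beta=\beta_0$ gives*
$$\Big\|\widehat\Delta_\theta(\beta,2L)+\frac{\partial\mathcal L_0}{\partial\theta}\Big\|\le\delta. \tag{7}$$
3. *If the second phase starts on the cycle, at $\lim_k s_{2k}$, then (7) holds for every $0<\beta\le\beta_0$.*

The proof is in Appendix B. Its idea is that saturation can act as the gate. At even times a neuron is near zero and exchanges signals with its neighbours. At odd times it is saturated, so its value is hidden from them. That value still controls the factor $\sigma'(s)\approx4e^{-2|s|}$, through which the pacemaker brings it back at the next step.

Over one period each neuron thus applies an exponential, and the $c_j$ assemble these exponentials into a tanh. The twins $\tau=\pm1$ carry the activity in their sum and the error in their difference, a device borrowed from dual propagation (Høier et al., 2023). Clocks have long been used to direct Boolean signals through symmetric couplings (Goto, 1959; Orponen, 1996). Here they must also preserve derivatives.

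### 4.3 Effect of Depth at a Steady State

For comparison, we state the classical bound of Carne (1985) and Varopoulos (1985) in the language of EP. Its proof is recalled in Appendix A.

**Proposition 3.** *Consider a steady state whose Jacobian has spectral radius at most one and couples only equal or adjacent layers among $1,\dots,L$, with $L\ge2$. Suppose that $\ell$ depends only on layer $L$ and that $\theta$ acts only on layer $1$. Then*
$$\Big\|\lim_{\beta\to0}\widehat\Delta_\theta(\beta,K)\Big\|\le2K\,e^{-(L-1)^2/(2K)}\,\Big\|\frac{\partial F}{\partial\theta}\Big\|\,\Big\|\frac{\partial\ell}{\partial s}\Big\|.$$

Suppose the last two norms are polynomial in $L$. Then an inverse-polynomial update needs $K=\Omega(L^2/\log L)$, and at $K=2L$ the update is exponentially small.

Now take a chain of $L$ units with unit weights, $b=0$ and $y=1$. It is $(1,1)$-regular, and $\partial\mathcal L_0/\partial b_1=-1$. By part 3 of Theorem 2, the network (6) delivers an update within $\delta$ of $1$ at $K=2L$. This holds in the same limit $\beta\to0$ and under the same polynomial bounds. Finally, no layered network can move a nudge by more than one layer per step, so $2L$ is optimal up to a factor two.

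### 4.4 Longer Periods

Let the first phase run along a $p$-cycle and end at $\bar s_0$, with loss $\ell(s_T)$. We allow algorithms much stronger than EP.

A *forward-time protocol with $m$ copies* knows $\ell$ and the cycle, but not $\Phi$. At each time $t=0,1,\dots$ it chooses $m$ pairs (state, parameter) within distance $1/4$ of $(\bar s_t,\theta)$. It observes $F$ and $\partial\Phi/\partial\theta$ at each of them. Its choices may be randomized and may depend arbitrarily on earlier observations.

**Theorem 4 (Period two is the limit).** *Let $p\ge2$ and $K\ge1$.*

1. *On every $p$-cycle, a protocol with two copies recovers $\nabla_\theta^{\rm BPTT}(0),\dots,\nabla_\theta^{\rm BPTT}(K-1)$ in the limit of small nudges, with its last observation at time $(p-1)K$.*
2. *For every $n$ there is a random primitive function on $nK+1$ neurons, with an attracting $p$-cycle, whose full gradient is the unit vector $\nabla_\theta^{\rm BPTT}(K-1)$. Any protocol with $m$ copies that stops before time $(p-1)K$ and outputs a unit vector $\hat g$ has*
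$$\mathbb E\,\big\langle\hat g,\nabla_\theta^{\rm BPTT}(K-1)\big\rangle^2\le\frac{10\,mK^3}{n}.$$
3. *For $p\ge3$ there is a random primitive function with one clock neuron, $n$ hidden neurons, $n$ outputs and an attracting $p$-cycle, whose gradient is uniform on $\{\pm1\}^n$. Let an algorithm start on the cycle and overwrite, at will, the outputs and a fixed set $S$ of hidden neurons. Let it observe all states and $\partial\Phi/\partial\theta$ for any length of time. Its observations are independent of the gradient coordinates outside $S$.*

The proof is in Appendix C. Stern et al. (2026) argue, from the form of the adjoint, that without time-reversal symmetry a supervisor must nudge every node. Part 3 proves such a statement for arbitrary nudging algorithms, even though every Jacobian is symmetric and the motion is periodic.

## 5 Discussion

The table summarizes how the period governs discrete-time EP.

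| Period | GDU property | Cost of credit assignment |
|---|---|---|
| $1$ | holds (Ernoult et al.) | $\Omega(L^2/\log L)$ steps for $L$ layers |
| $2$ | holds | $2L$ steps are attained by Hopfield networks |
| $p\ge3$ | fails in general | $(p-1)K$ steps for $K$ steps of BPTT, nudging all neurons |

A gradient flow has no nonconstant periodic orbit, so Theorem 2 uses something that only discrete time provides. It shows that the gain from discrete time can grow almost linearly with depth. It also shows that diffusive credit assignment is not forced by symmetric weights alone: it comes from combining them with a steady state.

The construction is an existence result, and we report no experiments. Its exponent $C$ is large and depends on $R$, and it uses $\epsilon=1$ and synchronous updates. The examples of Theorem 4 use gated primitive functions rather than the form (1). It remains open whether Theorem 2 holds with weights of constant size, or for a fixed $\epsilon<1$.

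# Appendix

## A Proofs of Theorem 1 and Proposition 3 – Periods Two and One

**Proof of Theorem 1.** Following the method of Ernoult et al., we show that both processes obey one recurrence. Let $J_t=\partial_sF(\bar s_t)$ and $g_t=\partial_s\ell(\bar s_t)$. Symmetry of the Hessian and period two give $J_{-t}^\top=J_t$ and $g_{-1}=g_1$. For $t<K$, the chain rule therefore reads
$$\nabla_s(0)=g_0,\qquad\nabla_s(1)=J_1\nabla_s(0)+g_1,\qquad\nabla_s(t)=J_t\nabla_s(t-1)\quad(t\ge2).$$

Let $h_t=\partial_\beta s_t^\beta|_{\beta=0}$. Since $s_t^0=\bar s_t$, differentiating (3) gives $h_{-1}=h_0=0$ and $h_{t+1}=J_th_t-g_t$ for $t\ge0$. The limit of $\Delta_s^{\rm EP}(\beta,t)$ is $\Delta(t)=h_{t+1}-h_{t-1}$. Since $J_{t-2}=J_t$ and $g_{t-2}=g_t$,
$$\Delta(0)=-g_0,\qquad\Delta(1)=J_1\Delta(0)-g_1,\qquad\Delta(t)=J_t\Delta(t-1)\quad(t\ge2).$$
Hence $\Delta(t)=-\nabla_s(t)$.

Next, $\bar s_{t+1}=\bar s_{t-1}=\bar s_{-t-1}$, so $\Delta_\theta^{\rm EP}(\beta,t)\to\partial_\theta F(\bar s_{-t-1})^\top\Delta(t)$. By (2), this is $-\nabla_\theta(t)$. For the last claim of the theorem, replace $g_t$ by $0$ at odd $t$ throughout. ∎

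**Proof of Proposition 3.** At a steady state the recurrence for $h_t$ shows that the limit equals $-\partial_\theta F^\top\sum_{t<K}J^tg$. Let $S_t$ be a simple random walk and $\mathsf T_k$ the Chebyshev polynomials. The identity $\cos^t\phi=\mathbb E\cos(S_t\phi)$ gives $J^t=\mathbb E\,\mathsf T_{|S_t|}(J)$.

Since $J$ is symmetric with spectrum in $[-1,1]$, we have $\|\mathsf T_k(J)\|\le1$. The block of $\mathsf T_k(J)$ from layer $L$ to layer $1$ vanishes for $k<L-1$. The same block of $J^t$ thus has norm at most $\Pr(|S_t|\ge L-1)$, which is at most $2e^{-(L-1)^2/(2K)}$ by Hoeffding's inequality. ∎

## B Proof of Theorem 2 – A Hopfield Network That Backpropagates

We allow complex states and complex $\beta$. Bounds on values will then give both the stability of the cycle and the behaviour as $\beta\to0$. The symbol $\top$ never includes conjugation.

### B.1 Writing tanh as a Sum of Exponentials

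**Lemma 5.** *There are $r\in(0,1]$ and $C_0$, depending only on $R$, such that the following holds on the convex set $Z=\{z\in\mathbb C:\operatorname{dist}(z,[-R,R])\le r\}$. We have $|\tanh''|\le1$. Moreover, for each $0<\xi<1/2$ there is a function $\rho(z)=\sum_{j=1}^dc_je^{2jz}$ with real coefficients such that*
$$d\le C_0\log(1/\xi),\qquad\sum_j|c_j|\le2^d,\qquad|\rho-\tanh|\le\xi,\qquad|\rho'-\tanh'|\le\xi.$$

*Proof.* Put $w=e^{2z}$, $N=e^{2R}(e^{2R}+1)$ and $q=1-w(w+1)/N$. On $[-R,R]$ we have $0\le q<1$ and $|\tanh''|<0.8$. So for small $r$ we have $|q|\le\kappa<1$ and $|\tanh''|\le1$ on $Z$. Define
$$\rho=(1-q^m)\tanh z=\frac{w(w-1)}N\sum_{k<m}q^k.$$
This is a polynomial in $w$ of degree $d=2m$ with no constant term. Its coefficients have absolute sum at most $\frac2N\sum_{k<m}(1+\frac2N)^k\le2^m$. The error $q^m\tanh z$ and its derivative are bounded on $Z$ by $m\kappa^{m-1}$ times a constant depending on $R$. It suffices to take $m$ proportional to $\log(1/\xi)$. ∎

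**Choice of constants.** Set
$$H=4nM,\qquad\gamma=r\delta H^{-11},\qquad\xi=\gamma/(2H^3).$$
Take $d$ and $c_j$ from Lemma 5, and let $\Gamma=e^{2d(R+1)+2}$. For a small $\alpha>0$, set
$$\eta=\alpha^2,\qquad\beta_0=2\eta\alpha.$$

In this appendix, $O(x)$ denotes a quantity of modulus at most $\Lambda^{C'}x$, where $C'$ depends on $R$ but not on $\alpha$. Thus $n$, $M$, $d$, $c_j$, $\Gamma$ and $1/\gamma$ are all $O(1)$. We take $\alpha=\Lambda^{-C''}$, with $C''$ depending only on $R$ and large enough for the finitely many smallness conditions in Lemma 6. This gives the sizes stated in the theorem.

### B.2 One Period of the Dynamics

For a state $s$, define
$$z=AU(s)+b,\qquad f=A^\top V(s)-\frac\beta{2\eta}\big(PU(s)-y\big).$$
Differentiating (6), one step of (3) is
$$s_{ij\tau}\leftarrow\sigma'(s_{ij\tau})\big[\tau(B-jz_i)+c_jf_i+\eta^{-2}\sigma(a_i)\big],\qquad a_i\leftarrow\sigma'(a_i)\Big[\eta^{-3}+\eta^{-2}\sum_{j,\tau}\sigma(s_{ij\tau})\Big]. \tag{8}$$
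Call a state *awake* if its activations satisfy
$$|\sigma(s_{ij\tau})|<4\Gamma\eta,\qquad|\sigma(a_i)|<2\eta^3, \tag{9}$$
and each coordinate is the principal $\operatorname{artanh}$ of its activation.

**Lemma 6.** *Let $|\beta|\le\beta_0$, and let $s$ be awake with $z\in Z^n$ and $\|f\|\le H^3\alpha$. Then the state $s''$ two steps later is awake, satisfies (9) with both bounds halved, and obeys*
$$\|U(s'')-\tanh z\|\le\gamma,\qquad\|V(s'')-\tanh'(z)\odot f\|\le\alpha\gamma.$$

*Proof.* *First step.* By (9), $\sigma'=1-\sigma^2=1+O(\eta^2)$ at every neuron, and $\eta^{-2}\sigma(a_i)=O(\eta)$. Also $B\le1/\eta$. So the next state $s'$ satisfies
$$\tau s'_{ij\tau}=B-jz_i+\tau c_jf_i+O(\eta),\qquad\operatorname{Re}a_i'\ge\tfrac12\eta^{-3}.$$
Let $X_{ij\tau}=\exp(2jz_i-2\tau c_jf_i)$. For small $\alpha$ we have $|c_jf_i|\le1$, so $|X_{ij\tau}|\le\Gamma$. By the choice of $B$,
$$w:=e^{-2\tau s'_{ij\tau}}=\tfrac14\eta^3X_{ij\tau}(1+O(\eta)).$$
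Consequently
$$\sigma(s'_{ij\tau})=\tau\frac{1-w}{1+w}=\tau+O(\eta^3),\qquad\sigma'(s'_{ij\tau})=\frac{4w}{(1+w)^2}=\eta^3X_{ij\tau}(1+O(\eta)).$$
In the same way, $1-\sigma(a_i')$ and $\sigma'(a_i')$ are $O(e^{-\eta^{-3}})$. In particular, $s'$ avoids the poles of $\sigma$.

*Second step.* The activations at $s'$ are bounded by $2$, so the values of $U,V,z,f$ at $s'$ are all $O(1/\eta)$. The first bracket of (8), evaluated at $s'$, is therefore $\eta^{-2}(1+O(\eta))$. This yields
$$s''_{ij\tau}=\eta X_{ij\tau}(1+O(\eta)),\qquad a_i''=O\big(\eta^{-3}e^{-\eta^{-3}}\big).$$
So $s''$ is awake with the halved bounds, and $\sigma(s''_{ij\tau})=\eta X_{ij\tau}+O(\eta^2)$.

*Readouts.* Summing over $j$ and $\tau$, and using $f=O(\alpha)$ and $\eta=\alpha^2$,
$$U_i(s'')=\sum_jc_je^{2jz_i}\cosh(2c_jf_i)+O(\eta)=\rho(z_i)+O(\alpha^2),$$
$$V_i(s'')=\sum_jj\,e^{2jz_i}\sinh(2c_jf_i)+O(\eta)=\rho'(z_i)f_i+O(\alpha^2).$$
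For small $\alpha$, both remainders have norm at most $\alpha\gamma/2$. Replacing $\rho$ by $\tanh$ costs at most $\sqrt n\,\xi\le\gamma/2$ in the first line, and at most $\xi H^3\alpha=\alpha\gamma/2$ in the second. ∎

### B.3 Tracking the Forward and Backward Passes

Let $D=D_L$, $\lambda_0=0$ and
$$\lambda_{k+1}=D(A^\top\lambda_k+Pu_*-y).$$
This is ordinary backpropagation. Since $(DA^\top)^L=0$, we have $\partial\mathcal L_0/\partial b=\lambda_L$, and $\partial\mathcal L_0/\partial A=\lambda_Lu_*^\top$ on the allowed entries. By regularity, $\|Pu_*-y\|\le H/2$ and $\|\lambda_k\|\le LMH/2\le H^2$.

Define
$$\Omega=\{s\text{ awake}:\ \|U(s)-u_*\|<H\gamma,\ \ \|V(s)\|<\alpha H\gamma\}.$$
Write $\beta=\omega\beta_0$. We consider two kinds of run of (8), each with a reference sequence:

- **(I)** $\omega=0$ and the initial state is $0$. The reference is $(\bar u_k,\bar D_k)=(u_k,D_k)$.
- **(II)** $|\omega|\le1$ and the initial state lies in $\Omega$. The reference is $(\bar u_k,\bar D_k)=(u_*,D)$.

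Let $U^{(k)}$ and $V^{(k)}$ be the readouts after $2k$ steps, and put
$$e_k=U^{(k)}-\bar u_k,\qquad e_k'=V^{(k)}/\alpha+\omega\lambda_k.$$

**Lemma 7.** *In both kinds of run, for $k\le L+1$, the state after $2k$ steps is awake and*
$$\|e_k\|\le H^2\gamma,\qquad\|e_k'\|\le H^7\gamma. \tag{10}$$
*If $\omega=0$, the states after $2L$ and $2L+2$ steps lie in a fixed compact subset of $\Omega$.*

*Proof.* Initially the state is awake and $\|e_0\|,\|e_0'\|\le H\gamma$. Assume the claim up to some $k\le L$.

At step $2k$ we have $z=A\bar u_k+b+Ae_k$. This lies in $Z^n$ because $MH^2\gamma\le r$. Moreover
$$f/\alpha=A^\top e_k'-\omega\,(A^\top\lambda_k+Pu_*-y+Pe_k)$$
has norm at most $M(1+H^2)+H/2+1\le H^3$. So Lemma 6 applies. Using $|\tanh''|\le1$ on $Z$, it gives
$$e_{k+1}=\bar D_kAe_k+\zeta_k,\qquad\|\zeta_k\|\le\gamma+M^2\|e_k\|^2\le2\gamma,$$
$$e'_{k+1}=\bar D_kA^\top e'_k+\zeta'_k,\qquad\|\zeta'_k\|\le\gamma+|\omega|\,\|e_k\|+M\|e_k\|\,\|f\|/\alpha\le H^6\gamma.$$
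Unroll these recurrences, using (5) and $(L+1)M\le3H/8$:
$$\|e_{k+1}\|\le MH\gamma+2(L+1)M\gamma\le H^2\gamma,$$
$$\|e'_{k+1}\|\le MH\gamma+(L+1)MH^6\gamma\le H^7\gamma.$$
This proves (10).

Now let $\omega=0$. Then $\|f\|/\alpha\le MH^7\gamma$, so $\|\zeta'_k\|\le\gamma+M^2H^9\gamma^2\le2\gamma$. Any product in (5) with at least $L$ factors vanishes, because each factor shifts the layer by one. For $k\in\{L,L+1\}$ the initial errors have therefore disappeared, and
$$\|e_k\|,\ \|e'_k\|\le2(L+1)M\gamma\le\tfrac34H\gamma.$$
Since $\bar u_k=u_*$ for these $k$, this bound and the halved bounds (9) confine the state to a compact subset of $\Omega$. ∎

### B.4 The Cycle and the Update

We use the theorem of Earle and Hamilton (1970) in the following form. A holomorphic map from a bounded connected open set $\Omega\subset\mathbb C^N$ into a compact subset of $\Omega$ has a unique fixed point. Its iterates converge to that point uniformly on compact sets.

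**Proof of part 1.** Run (I) gives $s_{2L}\in\Omega$, so $\|U(s_{2L})-u_*\|\le\delta$.

In the coordinates $\sigma(s)$, the set $\Omega$ is bounded, open and convex. By Lemma 7, $F^{2L}$ maps it holomorphically into a compact subset. Let $s_\circ$ be the attracting fixed point of $F^{2L}$. It is real, being the limit of the real states $s_{2Lk}$.

The point $F^2(s_\circ)=F^{2L+2}(s_\circ)$ lies in $\Omega$ and is also fixed by $F^{2L}$. By uniqueness it equals $s_\circ$, and by continuity $s_{2k}\to s_\circ$. The pacemakers of $F(s_\circ)$ are at least $\eta^{-3}/2$, so the period is exactly two.

**Proof of parts 2 and 3.** Start the second phase at any point of $\Omega$, and define
$$Y(\omega)=\frac1{\beta_0}\Big(\frac{\partial\Phi}{\partial\theta}(s_{2L}^\beta)-\frac{\partial\Phi}{\partial\theta}(s_0^\beta)\Big)+\omega\,\frac{\partial\mathcal L_0}{\partial\theta}.$$
From (6), $\partial_b\Phi=\beta_0V/\alpha$ and $\partial_A\Phi=\beta_0VU^\top/\alpha$. So the $b$-component of $Y$ is $e_L'-e_0'$. Its $A$-component consists of the allowed entries of
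$$e_L'U^{(L)\top}-e_0'U^{(0)\top}-\omega\lambda_Le_L^\top.$$
By (10), for every $|\omega|\le1$,
$$\|Y(\omega)\|\le2(2+\sqrt n)H^7\gamma+H^4\gamma\le\delta.$$
Taking $\omega=1$ and the starting point $s_{2L}$ proves part 2.

If the starting point is $s_\circ$, then $Y(0)=0$. The function $Y$ is holomorphic in $\omega$, so the Schwarz lemma gives $\|Y(\omega)\|\le\delta|\omega|$. Dividing by $\omega$ proves part 3. ∎

## C Proof of Theorem 4 – Longer Periods

### C.1 The Protocol

The protocol knows $\nabla_s(0)=\partial_s\ell(\bar s_0)$. The time $t_k=(p-1)k$ is congruent to $-k$ modulo $p$. At that time the protocol probes $\bar s_{-k}$ and $\bar s_{-k}+\beta v$, where $v$ is its estimate of $\nabla_s(k-1)$.

By symmetry of the Hessian and induction on $k$, the difference quotients of $F$ and $\partial_\theta\Phi$ tend to $\nabla_s(k)$ and $\nabla_\theta(k-1)$ as $\beta\to0$. Doing this for $k=1,\dots,K$ proves part 1.

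### C.2 A Clocked Chain

Take a clock $a$, blocks $u_0,\dots,u_{K-1}\in\mathbb R^n$, and the parameter $u_K:=\theta$, whose value is $0$. Define
$$\Phi=\psi(a)+\sum_{k=1}^K\chi_k(a)\,u_k^\top Q_ku_{k-1},\qquad\ell=\tfrac12\|u_0+g_0\|^2.$$
The smooth functions $\psi$ and $\chi_k$ are prescribed within distance $1/3$ of each $i\in\{0,\dots,p-1\}$. There, $\psi'=(i+1)\bmod p$, and $\chi_k$ equals $1$ if $i\equiv-k\pmod p$ and $0$ otherwise.

The states with $a=t\bmod p$ and $u=0$ form a $p$-cycle. Link $k$ is active exactly at the times $t\equiv-k$, so two adjacent links are never active together.

At each step, the content of a block either crosses an active link or is erased. It cannot cross the same link twice in a row, so it never turns back. Small perturbations thus vanish within $K$ steps, and the cycle is attracting.

Let $g_k=Q_kg_{k-1}$. For $k<K$, the gradient $\nabla_s(k)$ equals $g_k$ on block $k$ and is zero elsewhere. Afterwards it vanishes. The only nonzero parameter gradient is $\nabla_\theta(K-1)=g_K$.

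**Proof of part 3.** Take $K=2$, $g_0=(1,\dots,1)$, $Q_1=I$ and $Q_2=\operatorname{diag}(w)$, with $w$ uniform on $\{\pm1\}^n$. The gradient is $w$.

Since $\theta=0$, the states do not depend on $w_i$ directly. It enters only through $\partial\Phi/\partial\theta_i=w_iu_{1,i}$, at the times $t\equiv-2$. For $p\ge3$, neither link is active at the times $t\equiv-3$. So $u_{1,i}=0$ at all times $t\equiv-2$ unless $i\in S$. No observation depends on $(w_i)_{i\notin S}$. ∎

### C.3 The Delay Is Necessary

Let $g_0$ be a unit vector, and let the $Q_k$ be independent Haar orthogonal matrices. Randomly rotated chains are a standard source of oracle lower bounds; see Woodworth et al. (2018). We fix the random seed of the protocol.

Each probe is determined by one product with $Q_k$ and one with $Q_k^\top$ for each active link $k$, and we reveal these products. Before time $t_K=(p-1)K$, each link is active at most $K$ times, so it receives at most $q=2mK$ queries. We may assume $n\ge2q$, since otherwise the bound is trivial. We reveal the answers in *batches*, one for each time, active link and side ($Q_k$ or $Q_k^\top$). There are at most $2K^2$ batches.

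**The posterior.** At any stage, the answers determine $Q_k$ on a subspace $E_k$ of dimension at most $q$. Let $\bar Q_k$ equal $Q_k$ on $E_k$ and $0$ on $E_k^\perp$.

By invariance of Haar measure and induction on the queries, the $Q_k$ are conditionally independent, and each is a uniformly random isometry from $E_k^\perp$ to $(Q_kE_k)^\perp$. Hence the conditional mean of $g_k$ is
$$\mu_k=\bar Q_k\cdots\bar Q_1g_0.$$
The conditional second moment $\Sigma_k$ of $g_k$ satisfies $\Sigma_k\preceq\bar Q_k\Sigma_{k-1}\bar Q_k^\top+I/(n-q)$. Therefore
$$\Sigma_K\preceq\mu_K\mu_K^\top+\frac K{n-q}\,I. \tag{11}$$

**One batch.** As batches are revealed, $\mu_k$ is a martingale. A batch on a link $j>k$ leaves it unchanged. A batch on a link $j<k$ adds at most $m$ orthonormal vectors $x_i\perp E_j$ to $E_j$, and changes $\mu_k$ by
$$\bar Q_k\cdots\bar Q_{j+1}\,v,\qquad v=\sum_i\langle x_i,\mu_{j-1}\rangle\,Q_jx_i.$$

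If the batch queries $Q_j$, then the $x_i$ are fixed in advance. So $v$ has norm at most $1$ and is rotation invariant in a space of dimension at least $n-q$. The matrix in front of it is a contraction of rank at most $q$.

If the batch queries $Q_j^\top$, then the $Q_jx_i$ are fixed in advance. Each $x_i$ is a uniform unit vector in a space of dimension at least $n-q$, so $\mathbb E\|v\|^2\le m/(n-q)$.

In both cases the change in $\mu_k$ has mean square at most $q/(n-q)$.

**Proof of part 2.** Let $\nu_k$ be the value of $\mathbb E\|\mu_k\|^2$ just before time $t_k$. Link $k$ is inactive at the $p-1$ times $t_{k-1},\dots,t_k-1$. In particular $\nu_1=0$.

At every stage $\|\mu_k\|\le\|\mu_{k-1}\|$. Let $N_k$ be the number of batches at the times $t_{k-1},\dots,t_k-1$. Orthogonality of martingale increments gives
$$\nu_k\le\nu_{k-1}+N_k\,\frac q{n-q}.$$
Summing, $\nu_K\le2K^2q/(n-q)$. With (11), any unit vector $\hat g$ computed before time $t_K$ satisfies
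$$\mathbb E\langle\hat g,g_K\rangle^2\le\frac{4mK^3+K}{n-q}\le\frac{10\,mK^3}n.\qquad∎$$
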